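# The Computational Threshold of Subspace-Sparse Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a signal $\mathbf b$ lies in the subspace spanned by an unknown group of columns of a dictionary $\mathbf A$. A representation $\mathbf b=\mathbf A\mathbf x$ is *subspace-sparse* if it uses only that group. You and Vidal proved that Basis Pursuit (BP) and Orthogonal Matching Pursuit (OMP) find one whenever $\cos\theta<\cos\gamma_0$. Here $\gamma_0$ is the covering radius of the group and $\theta$ is the angle between the subspace and the other columns. We show that this inequality is a sharp threshold for all efficient algorithms. For every $\varepsilon>0$, recovery under $\cos\theta\le(1+\varepsilon)\cos\gamma_0$ is impossible even in quasi-polynomial time, unless NP has randomized algorithms of running time $2^{n^{o(1)}}$. This holds even when the desired representation is the unique sparsest one and a relative residual of $1/2$ is allowed. Unconditionally, the number of subspaces that meet the relaxed condition for a single signal can exceed every quasi-polynomial. The proof builds dictionaries from the values of integer polynomials modulo primes at many scales. We also identify a kind of redundancy that removes the threshold. If every direction of the subspace is covered by a constant fraction of the group, any constant-factor relaxation can be solved in polynomial time.

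## I. Introduction

Many tasks in signal processing ask for a short description of a signal $\mathbf b$ in a dictionary $\mathbf A\in\mathbb R^{D\times J}$, that is, for a solution of

$$\min_{\mathbf x}\|\mathbf x\|_0\quad\text{s.t.}\quad \mathbf b=\mathbf A\mathbf x. \tag{1}$$

This program is NP-hard [2]. BP [3] and OMP [4] solve it when the dictionary is sufficiently incoherent [5], [6].

In classification [7] and clustering [8], [9], the atoms are data points from low-dimensional subspaces, and incoherence cannot be expected. The aim there is a representation that uses atoms from the correct subspace. You and Vidal [1] showed that a comparison of two angles, their *principal recovery condition* (PRC), guarantees this for both BP and OMP. Robinson, Vidal and You [10] later gave a unified account of such conditions, including tight ones for BP.

These results describe two algorithms. They leave open whether another efficient method could tolerate atoms closer to the subspace. We prove that, under a standard complexity assumption, none can improve the PRC by any constant factor.

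### A. Problem formulation and relation with sparse recovery

We use the notation of [1]. The dictionary $\mathcal A$ has $J$ atoms of unit norm and an unknown partition $\mathcal A_0\cup\mathcal A_c$. The $s_0$ *inliers* $\mathcal A_0$ span a subspace $\mathcal S_0$ of dimension $d_0$. The *outliers* $\mathcal A_c$ lie outside $\mathcal S_0$. A coefficient vector is subspace-sparse if it is supported on the inliers.

The covering radius $\gamma_0$ is the largest angle from a direction in $\mathcal S_0$ to the set $\pm\mathcal A_0$. The smallest angle between an outlier and the subspace is $s(\mathcal A_c,\mathcal S_0)$. The PRC reads $\gamma_0<s(\mathcal A_c,\mathcal S_0)$. We say that **PRC($L$)** holds if

$$\cos s(\mathcal A_c,\mathcal S_0)\le L\cos\gamma_0. \tag{2}$$

For $L<1$, OMP finds a subspace-sparse representation of every $\mathbf b\in\mathcal S_0$ in polynomial time [1, Thm. 1]. We study $L>1$.

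When the inliers are linearly independent, the subspace-sparse representation is unique and the task is ordinary sparse recovery. Our lower bound holds already in this case.

### B. Results and contributions

Theorem 1 converts an instance of size $n$ of an NP-complete problem into a dictionary of size $\exp(2^{O(\sqrt{\log n})})$. Each solution becomes a subspace satisfying PRC($1+\varepsilon$). Theorem 2 concludes that recovery under PRC($1+\varepsilon$) is impossible in quasi-polynomial time, unless NP has randomized subexponential algorithms.

Theorem 3 needs no complexity assumption. It gives a dictionary and a signal with $\exp((\log J)^{c\log\log J})$ competing subspaces, all satisfying PRC($1+\varepsilon$).

Theorem 4 goes in the other direction. If a fraction $\beta$ of the inliers must take part in covering each direction, the corresponding relaxation by a factor $L$ can be handled in time $J^{O(L^2\beta^{-1}\log(2/\beta))}$.

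### C. Applications

For classical sparse recovery, we obtain the sharp threshold on the projections of the inactive atoms onto the span of the active ones. For randomly sampled inliers, we obtain an algorithm that tolerates adversarial outliers beyond the range of the PRC. Both are in Section V.

## II. Background

This section fixes the model of computation and collects the facts used later. The lemmas are proved in Appendix A. We write $[N]=\{1,\dots,N\}$, and $\log$ has base 2.

### A. Algorithms and complexity

An input consists of rational columns and a rational signal. The atoms are the normalized columns, and normalization does not change supports. An algorithm is *quasi-polynomial* if it takes time $2^{(\log I)^{O(1)}}$ on inputs of length $I$.

A *binary system of size $n$* consists of at most $n$ linear equations in at most $n$ unknowns from $\{0,1\}$, with integer data of absolute value at most 2. A circuit of NAND gates can be written as a binary system with one solution for each satisfying assignment. Indeed, $z=\mathrm{NAND}(x,y)$ exactly when $x+y+2z-t=2$ for some $t\in\{0,1\}$, and this $t$ is unique.

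We use the theorem of Valiant and Vazirani [11]. It gives a randomized polynomial-time map that keeps unsatisfiable formulas unsatisfiable, and sends a satisfiable formula in $n$ variables to a uniquely satisfiable one with probability $\Omega(1/n)$.

### B. Geometric characterization of the dictionary

Let $\mathbf A_0$ and $\mathbf A_c$ be the matrices of inliers and outliers. With $\mathbf v$ ranging over the unit vectors of $\mathcal S_0$, the definitions give

$$\cos\gamma_0=\min_{\mathbf v}\|\mathbf A_0^\top\mathbf v\|_\infty,\qquad \cos s(\mathcal A_c,\mathcal S_0)=\max_{\mathbf v}\|\mathbf A_c^\top\mathbf v\|_\infty .$$

If $\mathbf v$ is uniform on the unit sphere of $\mathbb R^p$ and $\|\mathbf u\|_2\le1$, the spherical cap bound [12, Lemma 2.2] gives

$$P(|\langle\mathbf u,\mathbf v\rangle|\ge t)\le 2e^{-pt^2/2}\qquad(t\ge0). \tag{3}$$

**Lemma 1.** *Every dictionary satisfies $d_0\cos^2\gamma_0\le2\ln(2s_0)$. If the inliers are independent, then $\cos\gamma_0\ge\sigma_{\min}(\mathbf A_0)/\sqrt{s_0}$.*

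### C. A graph on the integers

**Definition 1.** The graph $\Gamma_N$ has vertex set $[N]$. Distinct vertices $u,u'$ are adjacent if $u-u'$ has a prime factor larger than $N^{4/7}$. There is at most one such prime, and we call it $p(u,u')$.

This graph is well connected, yet a given integer is divisible by the primes of few edges at any vertex.

**Lemma 2.** *There is an absolute constant $N_*$ such that the following hold for $N\ge N_*$.*

*(a) Every $\psi:[N]\to\mathbb R$, with mean $\bar\psi$, satisfies*

$$\sum_{\{u,u'\}\in\Gamma_N}(\psi(u)-\psi(u'))^2\ge\frac N{10}\sum_u(\psi(u)-\bar\psi)^2 .$$

*(b) For every vertex $u$ and integer $\nu\ne0$, at most $N^{3/7}\log|\nu|$ neighbors $u'$ satisfy $p(u,u')\mid\nu$.*

## III. Subspace-Sparse Recovery: Hardness Result

We state the results, explain the geometry informally, and then give the proofs. Throughout, $1/\varepsilon$ is a positive integer.

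### A. Main result

**Theorem 1.** *From a binary system of size $n\ge2$ one can compute, deterministically and in time $(2/\varepsilon)^{2^{O(\sqrt{\log n})}}$, a dictionary $\mathcal A$, a signal $\mathbf b$ and an integer $k$ with the following properties.*

1. *The solutions $\mathbf w$ of the system correspond bijectively to the representations of $\mathbf b$ with at most $k$ nonzero entries. Each such representation has exactly $k$.*

2. *Let $\mathcal A_0$ be the support that corresponds to $\mathbf w$. Its atoms are independent, $\sigma_{\min}(\mathbf A_0)\ge1-\varepsilon$, no other atom lies in $\mathcal S_0$, and*

$$\cos s(\mathcal A_c,\mathcal S_0)\le(1+\varepsilon)\frac{\sigma_{\min}(\mathbf A_0)}{\sqrt k}\le(1+\varepsilon)\cos\gamma_0 . \tag{4}$$

3. *Within the same time bound, $\mathbf w$ can be computed from any $\mathbf x$ supported on $\mathcal A_0$ with $\|\mathbf b-\mathbf A\mathbf x\|_2\le\frac12\|\mathbf b\|_2$.*

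**Theorem 2.** *Fix $\varepsilon$. Consider the inputs for which (1) has a unique solution, whose support $\mathcal A_0$ satisfies property 2 and hence PRC($1+\varepsilon$). Suppose that on these inputs a randomized quasi-polynomial algorithm returns, with probability at least $2/3$, a subspace-sparse $\mathbf x$ with $\|\mathbf b-\mathbf A\mathbf x\|_2\le\frac12\|\mathbf b\|_2$. Then every problem in NP has a randomized algorithm with running time*

$$2^{2^{O(\sqrt{\log n})}}=2^{n^{o(1)}} .$$

In Theorem 2 the input determines the subspace, so the obstruction is purely computational. The next result concerns methods that output a list of candidates.

**Theorem 3.** *For every $\varepsilon$ there is $c>0$ such that, for infinitely many $J$, some dictionary of $J$ atoms and some signal $\mathbf b$ admit at least $2^{(\log J)^{c\log\log J}}$ partitions that satisfy $\mathbf b\in\mathcal S_0$ and PRC($1+\varepsilon$). No representation of $\mathbf b$ is subspace-sparse for two of them.*

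### B. Geometric interpretation

By Lemma 1, searching all sets of $d_0$ atoms takes quasi-polynomial time when $1/\cos\gamma_0$ is polylogarithmic. Both angles must therefore be close to $\pi/2$ in a hard instance. This is why (2) compares their cosines.

A typical reduction has one atom for each local piece of a candidate solution, arranged so that consistent pieces cancel. A wrong piece that nearly agrees with the true solution then has a large projection onto $\mathcal S_0$. To obtain (4), every wrong piece must have a projection of at most about $1/\sqrt k$, without the reduction knowing the solution.

We encode a solution as an integer polynomial $f$. An atom asserts that $f(\mathbf c)=y$ at one point $\mathbf c$ of a box. Points that are congruent modulo a prime have congruent values, which provides the cancellations. A wrong value is correct modulo very few primes, so it meets few coordinates used by $\mathcal S_0$.

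With many variables, even one shared coordinate can produce a large projection, because a congruence class is a tiny part of the box. We therefore use sides of rapidly increasing length and weights that increase with them. The heavier weights force the coefficients of a unit vector in $\mathcal S_0$ to be nearly constant along the longer sides. This spreads the effect of each shared coordinate over a much larger set.

### C. Proof of the main result

#### 1) Parameters

Let $m\ge1$ and $q\ge2$ be integers, and let $\delta=\varepsilon/4$. For $1\le j\le m$ put

$$N_j=N^{16^{j-1}},\qquad M_j=N_1\cdots N_j,\qquad R_j=4^{j-1}M_{j-1},\qquad Y=(2N_m)^{mq},$$

with $M_0=1$. Here $N$ is the least power of two such that

$$N\ge\max(N_*,2mq),\qquad 480\,N^{-1/210}\log(2Y)\le\delta. \tag{5}$$

Since $\log(2Y)\le mq16^m\log N$, we have $N\le(mq16^m/\delta)^{O(1)}$. We will use

$$M_{j-1}\le N_j^{1/15},\qquad R_i\ge(4N_j)^{i-j}R_j\quad(i\ge j). \tag{6}$$

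Let $\mathcal U=[N_1]\times\dots\times[N_m]$ and $M=M_m=|\mathcal U|$. Functions on $\mathcal U$ carry the inner product $\langle\phi,\psi\rangle_{\mathcal U}=M^{-1}\sum_{\mathbf c}\phi(\mathbf c)\psi(\mathbf c)$. Let $E_j$ average over the variables $c_{j+1},\dots,c_m$, and let $\Delta_j=E_j-E_{j-1}$. The operators $E_0,\Delta_1,\dots,\Delta_m$ are mutually orthogonal projections whose sum is the identity.

#### 2) The core vectors

A *test* $\tau$ of level $j$ consists of:

- a prefix in $[N_1]\times\dots\times[N_{j-1}]$;
- an edge of $\Gamma_{N_j}$, with endpoints $u^+>u^-$ and prime $p_\tau=p(u^+,u^-)$;
- residues $r_{j+1},\dots,r_m$ modulo $p_\tau$.

Let $U_\tau^\pm$ be the set of $\mathbf c\in\mathcal U$ that have this prefix, have $c_j=u^\pm$, and satisfy $c_l\equiv r_l \pmod{p_\tau}$ for all $l>j$. Define

$$\chi_\tau=\mathbf 1_{U_\tau^+}-\mathbf 1_{U_\tau^-},\qquad \omega_\tau=\Big\lceil\big(10R_jM_{j-1}p_\tau^{\,m-j}\big)^{1/2}\Big\rceil .$$

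The two sets differ only in their $j$-th coordinate, so $E_{j-1}\chi_\tau=0$.

For $\mathbf c\in\mathcal U$ and $y\in\mathbb Z$, the *core vector* $\mathbf z_{\mathbf c,y}$ has one coordinate $\star$ equal to 1. For every test $\tau$ and residue $\zeta$ modulo $p_\tau$, it also has the coordinate

$$\mathbf z_{\mathbf c,y}(\tau,\zeta)=\omega_\tau\,\chi_\tau(\mathbf c)\,\mathbf 1[\,y\equiv\zeta \ (\mathrm{mod}\ p_\tau)\,].$$

Fix $f\in\mathbb Z[X_1,\dots,X_m]$ with $|f|\le Y$ on $\mathcal U$. For $\phi:\mathcal U\to\mathbb R$ write

$$\mathbf v_\phi=\frac1M\sum_{\mathbf c\in\mathcal U}\phi(\mathbf c)\,\mathbf z_{\mathbf c,f(\mathbf c)} .$$

All points of $U_\tau^+\cup U_\tau^-$ are coordinatewise congruent modulo $p_\tau$. Thus $f$ has a single residue $f_\tau$ on this set, and

$$\mathbf v_\phi(\star)=E_0\phi,\qquad \mathbf v_\phi(\tau,\zeta)=\omega_\tau\langle\chi_\tau,\phi\rangle_{\mathcal U}\,\mathbf 1[\zeta=f_\tau]. \tag{7}$$

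In particular, $\phi\equiv1$ gives the coordinate vector $\mathbf e_\star$, whatever $f$ is.

#### 3) A lower bound for the inliers

**Lemma 3.** *For every $\phi$,*

$$\|\mathbf v_\phi\|_2^2\ \ge\ (E_0\phi)^2+\sum_{j=1}^mR_j\|\Delta_j\phi\|_{\mathcal U}^2\ \ge\ \|\phi\|_{\mathcal U}^2 .$$

*Proof.* By (7), $\|\mathbf v_\phi\|_2^2=(E_0\phi)^2+\sum_\tau\omega_\tau^2\langle\chi_\tau,\phi\rangle_{\mathcal U}^2$.

Fix a level $j$ and a prefix. Let $\psi(u)$ be the value of $E_j\phi$ at this prefix and $c_j=u$. For a fixed edge with prime $p$, summing over the $p^{m-j}$ choices of residues gives

$$\sum_{r}\langle\chi_\tau,\phi\rangle_{\mathcal U}=\frac{\psi(u^+)-\psi(u^-)}{M_j}.$$

The Cauchy–Schwarz inequality then yields

$$\sum_r\omega_\tau^2\langle\chi_\tau,\phi\rangle_{\mathcal U}^2\ge\frac{10R_jM_{j-1}}{M_j^2}\big(\psi(u^+)-\psi(u^-)\big)^2 .$$

By Lemma 2(a), the sum over all edges is at least $(R_j/M_j)\sum_u(\psi(u)-\bar\psi)^2$. The numbers $\psi(u)-\bar\psi$ are the values of $\Delta_j\phi$ at this prefix. Summing over prefixes therefore gives $R_j\|\Delta_j\phi\|_{\mathcal U}^2$, which proves the first inequality. The second follows from $R_j\ge1$. ∎

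#### 4) An upper bound for the outliers

**Lemma 4.** *If $|y|\le Y$ and $y\ne f(\mathbf c)$, then for every $\phi$,*

$$|\langle\mathbf z_{\mathbf c,y},\mathbf v_\phi\rangle|\le(1+\delta)\|\mathbf v_\phi\|_2 .$$

*Proof.* We may assume $\|\mathbf v_\phi\|_2=1$. Lemma 3 gives $|E_0\phi|\le1$ and $\|\Delta_i\phi\|_{\mathcal U}\le R_i^{-1/2}$.

Call a test *passed* if $\chi_\tau(\mathbf c)\ne0$ and $p_\tau$ divides $y-f(\mathbf c)$. By (7),

$$\langle\mathbf z_{\mathbf c,y},\mathbf v_\phi\rangle=E_0\phi+\sum_{\tau\text{ passed}}\chi_\tau(\mathbf c)\,\omega_\tau^2\langle\chi_\tau,\phi\rangle_{\mathcal U}. \tag{8}$$

The tests of level $j$ with $\chi_\tau(\mathbf c)\ne0$ correspond to the neighbors of $c_j$ in $\Gamma_{N_j}$. Since $0<|y-f(\mathbf c)|\le2Y$, Lemma 2(b) shows that at most $N_j^{3/7}\log(2Y)$ of them are passed.

We next bound the contribution of one test of level $j$, with prime $p<N_j$. For $l>j$, let $\pi_l$ be the fraction of $[N_l]$ congruent to $r_l$. Then $\pi_l\le(1+p/N_l)/p$, and $\prod_{l>j}(1+p/N_l)\le2$. Hence, for $i\ge j$,

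$$\|E_i\mathbf 1_{U_\tau^\pm}\|_{\mathcal U}=M_j^{-1/2}\prod_{j<l\le i}\pi_l^{1/2}\prod_{l>i}\pi_l\ \le\ 2M_j^{-1/2}\,p^{-(m-j)}\,p^{(i-j)/2}.$$

As $\omega_\tau^2\le40R_jM_{j-1}p^{m-j}$, it follows that

$$\omega_\tau^2\|E_i\chi_\tau\|_{\mathcal U}\le160\,R_jM_{j-1}M_j^{-1/2}N_j^{(i-j)/2}.$$

Because $E_{j-1}\chi_\tau=0$, we have $\langle\chi_\tau,\phi\rangle_{\mathcal U}=\sum_{i\ge j}\langle E_i\chi_\tau,\Delta_i\phi\rangle_{\mathcal U}$. The second inequality in (6) now gives

$$\omega_\tau^2|\langle\chi_\tau,\phi\rangle_{\mathcal U}|\le160\,R_j^{1/2}M_{j-1}M_j^{-1/2}\sum_{i\ge j}2^{-(i-j)}\le160\cdot2^jM_{j-1}N_j^{-1/2}.$$

Multiply by the number of passed tests and use the first inequality in (6). Since $\frac37+\frac1{15}-\frac12=-\frac1{210}$, the sum in (8) has absolute value at most

$$160\log(2Y)\sum_{j=1}^m2^jN_j^{-1/210}\le480\,N^{-1/210}\log(2Y)\le\delta .$$

Here we used (5), which also implies $N^{-1/210}\le\frac12$. ∎

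#### 5) Final proof

*Proof of Theorem 1.* Take $m=\lceil\sqrt{\log n}\,\rceil$ and $q=2^m$, so that $q^m\ge n$. After adding unknowns that are constrained to be zero, we may index the unknowns by the grid $\mathcal G=[q]^m\subset\mathcal U$.

**Encoding.** For $\mathbf g\in\mathcal G$ and $\mathbf w\in\{0,1\}^{\mathcal G}$ let

$$\ell_{\mathbf g}(X)=\prod_{j=1}^m\Big((q-1)!\prod_{u\in[q]\setminus\{g_j\}}\frac{X_j-u}{g_j-u}\Big),\qquad f_{\mathbf w}=\sum_{\mathbf g\in\mathcal G}w_{\mathbf g}\ell_{\mathbf g}.$$

We have $(q-1)!/\prod_{u\ne g_j}(g_j-u)=\pm\binom{q-1}{g_j-1}$. Thus $f_{\mathbf w}$ has integer coefficients, and $|f_{\mathbf w}|\le q^m(2N_m)^{m(q-1)}\le Y$ on $\mathcal U$. On the grid, $f_{\mathbf w}(\mathbf g)=Fw_{\mathbf g}$, where $F=((q-1)!)^m\le Y$.

Call an integer label $y$ *allowed* at $\mathbf c$ if either $\mathbf c\in\mathcal G$ and $y\in\{0,F\}$, or $\mathbf c\notin\mathcal G$ and $|y|\le Y$. Impose two sets of linear equations on a labeling $(y_{\mathbf c})_{\mathbf c\in\mathcal U}$:

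- $Fy_{\mathbf c}=\sum_{\mathbf g}\ell_{\mathbf g}(\mathbf c)\,y_{\mathbf g}$ for every $\mathbf c$;
- the given system, with $y_{\mathbf g}/F$ in place of $w_{\mathbf g}$.

Write them together as $\sum_{\mathbf c}y_{\mathbf c}\mathbf h_{\mathbf c}=\mathbf h$, with integer vectors $\mathbf h_{\mathbf c}$ and $\mathbf h$. The allowed labelings that satisfy these equations are exactly $y_{\mathbf c}=f_{\mathbf w}(\mathbf c)$, where $\mathbf w$ solves the binary system.

**The dictionary.** For each allowed pair put $\mathbf t_{\mathbf c,y}=\eta\,(\mathbf e_{\mathbf c},\,y\mathbf h_{\mathbf c})$. Here $\eta$ is the largest integer power of two for which all these vectors have norm at most $\delta$. Let

$$T=\big\lceil(1+\max\|\mathbf z_{\mathbf c,y}\|_2)/\delta\big\rceil,\qquad K=MT^2,\qquad k=KM,$$

so that $\sqrt k=MT$ is an integer. For every allowed pair and every $i\in[K]$, we include the column

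$$\hat{\mathbf a}_{\mathbf c,y,i}=\Big(\mathbf z_{\mathbf c,y},\ \ \mathbf t_{\mathbf c,y},\ \ \sqrt k\;\mathbf e_{(\mathbf c,y)}\otimes\big(\mathbf e_i-\tfrac1K\mathbf 1\big)\Big).$$

Let $\hat{\mathbf A}$ be the matrix of these columns, and let

$$\mathbf b=\Big(\mathbf e_\star,\ \ \tfrac\eta M(\mathbf 1,\mathbf h),\ \ \mathbf 0\Big).$$

The third block makes the column norms nearly equal. The squared norm of a column is $\|\mathbf z_{\mathbf c,y}\|_2^2+\|\mathbf t_{\mathbf c,y}\|_2^2+k-M$. Its first term does not depend on $y$, and is at least $M$ by Lemma 3 with $f=0$ and $\phi=M\mathbf 1_{\{\mathbf c\}}$. The first two terms sum to at most $\delta^2T^2\le\delta^2k$. Therefore

$$\sqrt k\le\|\hat{\mathbf a}_{\mathbf c,y,i}\|_2\le(1+\delta)\sqrt k. \tag{9}$$

**Size.** There are at most $M^2$ tests per level. The numbers $p_\tau$, $\omega_\tau$ and $1/\delta$ are at most $M^{O(1)}$, so $k=M^{O(1)}$. Since $M\le N_m^2\le Y$, the instance can be written down in time $Y^{O(1)}$. Our choice of $m$ and $q$ gives $\log Y=2^{O(\sqrt{\log n})}\log(2/\varepsilon)$.

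**Property 1.** Suppose that $\hat{\mathbf A}\mathbf x=\mathbf b$. The third block forces $x_{\mathbf c,y,i}$ to be independent of $i$. The second forces $\sum_{y,i}x_{\mathbf c,y,i}=1/M$ for every $\mathbf c$. Thus $\mathbf x$ has at least $KM=k$ nonzero entries.

If it has exactly $k$, then each $\mathbf c$ uses one label $y_{\mathbf c}$ and all nonzero entries equal $1/k$. The second block then gives $\sum y_{\mathbf c}\mathbf h_{\mathbf c}=\mathbf h$, so the labels come from a solution $\mathbf w$.

Conversely, given a solution $\mathbf w$, let $\mathbf x^*$ equal $1/k$ on the columns $(\mathbf c,f_{\mathbf w}(\mathbf c),i)$ and zero elsewhere. The last two blocks of $\hat{\mathbf A}\mathbf x^*=\mathbf b$ hold by construction. The first is (7) with $\phi\equiv1$.

**Property 2.** Take $f=f_{\mathbf w}$. Let $\mathbf x=(x_{\mathbf c,i})$ be any coefficients on the inliers, and let $\bar x_{\mathbf c}$ be their mean over $i$. The first block of $\mathbf v=\hat{\mathbf A}\mathbf x$ is $\mathbf v_\phi$, with $\phi(\mathbf c)=k\bar x_{\mathbf c}$. Lemma 3 and the third block give

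$$\|\mathbf v\|_2^2\ge kK\sum_{\mathbf c}\bar x_{\mathbf c}^2+k\sum_{\mathbf c,i}(x_{\mathbf c,i}-\bar x_{\mathbf c})^2=k\|\mathbf x\|_2^2. \tag{10}$$

The inliers are therefore independent. After normalization, (9) gives $\sigma_{\min}(\mathbf A_0)\ge1/(1+\delta)$.

An outlier has $y\ne f(\mathbf c)$, so its third block is orthogonal to that of $\mathbf v$. By Lemma 4 and $\|\mathbf t_{\mathbf c,y}\|_2\le\delta$,

$$|\langle\hat{\mathbf a}_{\mathbf c,y,i},\mathbf v\rangle|\le(1+2\delta)\|\mathbf v\|_2 .$$

Together with (9), this yields $\cos s(\mathcal A_c,\mathcal S_0)\le(1+2\delta)/\sqrt k<1$. The first inequality of (4) follows from $(1+2\delta)(1+\delta)\le1+\varepsilon$. The second is Lemma 1.

**Property 3.** The second block of $\mathbf b$ is an average of vectors $\mathbf t_{\mathbf c,y}$, so $\|\mathbf b\|_2^2<2$. Express $\mathbf x$ in terms of the unnormalized columns, and suppose that it uses a fraction $\alpha$ of the inliers. Applying (10) to $\mathbf x^*-\mathbf x$ gives

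$$1-\alpha\le\|\mathbf b-\hat{\mathbf A}\mathbf x\|_2^2<\tfrac12 .$$

The support of $\mathbf x$ thus reveals $f_{\mathbf w}$ on more than half of $\mathcal U$. By induction on the number of variables, a nonzero polynomial of degree less than $q$ in each variable vanishes on at most a fraction $\sum_j q/N_j\le\frac12$ of $\mathcal U$. Hence the revealed values determine $f_{\mathbf w}$, and Gaussian elimination finds $\mathbf w$. ∎

*Proof of Theorem 2.* Given a formula of length $n$, apply the Valiant–Vazirani map and write the result as a binary system of size $n^{O(1)}$. Apply Theorem 1 and run the supposed algorithm for its allotted time. Decode its output by property 3, and accept only if the decoded vector solves the system.

An unsatisfiable formula is never accepted. If the system has a unique solution, the input satisfies the hypotheses of the theorem. A satisfiable formula is therefore accepted with probability $\Omega(1/n)$, and $O(n)$ repetitions suffice. The input length $I$ satisfies $(\log I)^{O(1)}=2^{O(\sqrt{\log n})}$, which gives the stated time. ∎

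The margin $\varepsilon$ need not be constant. Taking $\log(1/\varepsilon)=2^{Bm}$ for a large constant $B$ shows that Theorem 2 still holds with $\varepsilon=2^{-(\log J)^{0.99}}$.

*Proof of Theorem 3.* Apply Theorem 1 to the system with $n=2^{m^2}$ unknowns and no equations. There are $2^n$ solutions, and $\log J\le2^{Cm}$ for some $C=C(\varepsilon)$. Thus $n\ge(\log J)^{C^{-2}\log\log J}$. Each solution gives independent inliers and hence exactly one subspace-sparse representation. These representations are distinct by property 1. ∎

## IV. Subspace-Sparse Recovery: Algorithmic Result

Repeating every atom changes neither angle in (2), so a large ratio $s_0/d_0$ does not by itself remove the hardness. We show that it disappears when every direction is covered by a sizeable share of the inliers.

### A. Main result

**Definition 2.** For $0<\beta\le1$, the *robust covering radius* $\gamma_0(\beta)$ is the smallest angle $\gamma$ such that, for every unit $\mathbf v\in\mathcal S_0$, at least $\beta s_0$ inliers satisfy $|\langle\mathbf a,\mathbf v\rangle|\ge\cos\gamma$.

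The ordinary covering radius is $\gamma_0(1/s_0)$.

**Theorem 4.** *Given $\mathcal A$, $L\ge1$ and $\beta$, one can list $J^{O(L^2\beta^{-1}\log(2/\beta))}$ sets of atoms, in polynomial time per set. The list contains $\mathcal A_0$ for every partition with $\gamma_0(\beta)<\pi/2$ and*

$$\cos s(\mathcal A_c,\mathcal S_0)\le L\cos\gamma_0(\beta).$$

The list does not depend on the signal. For $\mathbf b\in\mathcal S_0$, try to represent $\mathbf b$ on a basis chosen from each listed set. One of the results is subspace-sparse and has at most $d_0$ nonzero entries. If every representation with at most $d_0$ nonzero entries is subspace-sparse, it suffices to return the sparsest result.

### B. Algorithm and proof

Let $t=\lceil2L^2\ln(4/\beta)\rceil$. A run starts from the empty set and makes at most $2/\beta+1$ rounds. Each round first selects at most $t$ *seed* atoms and then makes between $0$ and $J$ greedy steps. A greedy step selects the unselected atom with the largest projection onto the current span, breaking ties by index.

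The algorithm enumerates all choices of seeds and step counts and lists the resulting sets. There are at most $(J+1)^{(t+1)(2/\beta+1)}$ runs.

*Proof of Theorem 4.* Put $\mu=\cos s(\mathcal A_c,\mathcal S_0)<1$ and $r=\cos\gamma_0(\beta)>0$. We describe one successful run. Its seeds are inliers, and in each round it continues the greedy steps as long as the largest projection exceeds $\mu$. By induction the span stays inside $\mathcal S_0$ and no outlier is selected.

Let $W$ be the span at the start of a round. If its codimension in $\mathcal S_0$ is at most $t$, choose seeds that complete it. The greedy steps then collect all of $\mathcal A_0$.

Otherwise choose $t$ seeds that raise the dimension by $t$, and let $W'$ be the span at the end of the round. The space $Z=W'\cap W^\perp$ has dimension at least $t$. Every unselected atom $\mathbf a$ has projection at most $\mu\le Lr$ onto $Z$. For a uniformly random unit vector $\mathbf v\in Z$, inequality (3) gives

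$$P(|\langle\mathbf a,\mathbf v\rangle|\ge r)\le2e^{-t/(2L^2)}\le\beta/2 .$$

Hence, for some such $\mathbf v$, at most $\beta s_0/2$ unselected inliers have correlation at least $r$ with $\mathbf v$. The atoms selected in earlier rounds are orthogonal to $\mathbf v$. By Definition 2, at least $\beta s_0/2$ inliers were selected in the present round. This can happen at most $2/\beta$ times. ∎

A power of $1/\beta$ in the exponent is necessary. Run the construction of Section III with $m=2$, $\varepsilon=1$, growing $q$, and a system with $q^2$ unknowns and no equations. Then $k=q^{O(1)}$ and $\log J=O(q\log q)$. There are $2^{q^2}$ partitions satisfying the hypothesis with $L=2$ and $\beta=1/k$, so any valid list has size $J^{\beta^{-\Omega(1)}}$.

## V. Applications

### A. Sparse recovery

Let $\mathbf A_0$ consist of $k$ independent atoms, and let $\mathbf P$ be the orthogonal projection onto their span. By Lemma 1 and the PRC, BP and OMP recover every vector on this support if

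$$\max_{\mathbf a\in\mathcal A_c}\|\mathbf P\mathbf a\|_2<\frac{\sigma_{\min}(\mathbf A_0)}{\sqrt k}.$$

By Theorem 2, no quasi-polynomial algorithm retains this guarantee when the right side is multiplied by $1+\varepsilon$, unless NP has randomized subexponential algorithms. The difficulty does not come from a nearly singular support, since $\sigma_{\min}(\mathbf A_0)\ge1-\varepsilon$ in the hard instances. The hypothesis here concerns the true support only, and is not imposed on all supports of size $k$.

### B. Random inliers with arbitrary outliers

The randomized analysis of [1] samples both inliers and outliers. Theorem 4 needs randomness only for the inliers. The proof of the following statement is in Appendix B.

**Corollary 1.** *There are absolute constants $C,c>0$ with the following property. Draw $s_0\ge Cd_0$ inliers independently and uniformly from the unit sphere of $\mathcal S_0$. With probability at least $1-2e^{-cs_0}$, for every $L\ge1$ and every set of outliers with $\cos s(\mathcal A_c,\mathcal S_0)\le L/\sqrt{d_0}$, the algorithm of Section IV finds $\mathcal A_0$ in a list of size $J^{O(L^2)}$.*

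The outliers may be chosen after the inliers are seen. When $s_0/d_0$ is bounded, $\cos\gamma_0=O(1/\sqrt{d_0})$ [13], so the PRC covers only a bounded range of $L$.

## VI. Related Works and Future Directions

### A. Related works and comparison

*Recovery conditions.* The positive side of the threshold is due to You and Vidal [1], following the analyses of BP in [8], [9]. The tight conditions in [10] characterize the success of BP and do not restrict other algorithms. We know of no published computational lower bound in terms of the two angles in (2).

*Hardness of sparse approximation.* Natarajan's reduction [2] uses normalized indicators of three-element sets. An exact cover gives orthonormal inliers, so $\cos\gamma_0=1/\sqrt k$, while each outlier has squared projection at least $1/3$. The ratio in (2) is thus at least $\sqrt{k/3}$. Theorem 1 lowers it to $1+\varepsilon$. Natarajan's instances do meet the weaker dual recovery condition of [1] with equality, so the corresponding question for that condition is elementary.

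Çivril [14] proves NP-hardness at any constant coherence, and hardness of approximation at coherence $k^{-1+\varepsilon}$ under the Unique Games Conjecture. Neither hypothesis bounds the ratio in (2) by a constant. Other lower bounds concern the fraction of inliers [15], the verification of recovery conditions [16], and the condition number in sparse least squares [17]. Lists of sparse representations were studied in [18] in terms of coherence and spark.

*Techniques.* The closest precedent is Rubinstein's hardness result for communities in graphs [19]. It uses bivariate polynomials to keep every non-member away from a hidden community. Through birthday repetition [20], it gives a quasi-polynomial lower bound under the Exponential Time Hypothesis, essentially matching the algorithm of [21]. We take from it the idea of isolating a solution by a polynomial encoding. The hierarchy of moduli and weights in Lemmas 3 and 4 is what permits a growing number of variables and takes the bound beyond quasi-polynomial time.

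Using one object per local assignment goes back to [22], low-degree extensions to [23], and Chinese remainder codes are treated in [24]. The spectral estimate in Lemma 2(a) is Fiedler's minimum-degree argument [25]. The greedy step of Section IV is the nearest subspace neighbor rule of [26]. Enumerating small seeds is a familiar device, used for example in [21].

### B. Future directions

Our reduction takes subexponential time, and we have not proved NP-hardness under polynomial-time reductions. The loss comes from the doubly exponential growth of the sides $N_j$. We do not know whether the count in Theorem 3 can be raised to $2^{J^{\Omega(1)}}$. The best dependence on $\beta$ in Theorem 4 is also open, as is its extension to noisy inliers.

## VII. Conclusion

The principal recovery condition was introduced as a sufficient condition for two particular algorithms. We have shown that, unless NP has randomized subexponential algorithms, its constant is optimal among all quasi-polynomial algorithms. The threshold depends on the fact that a single atom may be responsible for covering a direction. When a constant fraction of the inliers covers each direction, every constant-factor relaxation can be handled in polynomial time.

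## Appendix A: Proofs for Section II

*Proof of Lemma 1.* Every unit vector of $\mathcal S_0$ has absolute correlation at least $\cos\gamma_0$ with some inlier. A union bound in (3) gives $1\le2s_0\exp(-d_0\cos^2\gamma_0/2)$, which is the first claim. For independent inliers and a unit vector $\mathbf v\in\mathcal S_0$,

$$\sqrt{s_0}\,\|\mathbf A_0^\top\mathbf v\|_\infty\ge\|\mathbf A_0^\top\mathbf v\|_2\ge\sigma_{\min}(\mathbf A_0).\qquad∎$$

*Proof of Lemma 2.* Fix a vertex $u$ and a prime $p\in(N^{4/7},N]$. The number of $u'\ne u$ congruent to $u$ modulo $p$ lies between $N/p-2$ and $N/p$. Different primes give disjoint sets of neighbors. An integer $\nu\ne0$ has at most $\log|\nu|$ prime divisors, which proves (b).

Mertens' theorem states that $\sum_{p\le x}1/p=\ln\ln x+\mathrm{const}+o(1)$. There are $o(N)$ primes up to $N$. Every degree is therefore at least $(\ln(7/4)-o(1))N$, which exceeds $0.55N$ for large $N$.

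For (a), we may assume $\bar\psi=0$. The sum of $(\psi(u)-\psi(u'))^2$ over all unordered pairs equals $N\sum_u\psi(u)^2$. Each vertex has at most $0.45N$ non-neighbors, and $(a-b)^2\le2a^2+2b^2$. The non-edges thus contribute at most $0.9N\sum_u\psi(u)^2$. Subtracting gives (a). ∎

## Appendix B: Proof for Section V

*Proof of Corollary 1.* Fix a unit vector $\mathbf v\in\mathcal S_0$. For a uniform inlier $\mathbf a$, the variable $X=\langle\mathbf a,\mathbf v\rangle^2$ has mean $1/d_0$ and second moment at most $3/d_0^2$. The Paley–Zygmund inequality gives $P(X\ge1/(4d_0))\ge3/16$.

This event is a disjoint union of two halfspaces, and halfspaces in $\mathcal S_0$ have VC dimension $d_0+1$. The expected largest deviation between their empirical and true measures is $O(\sqrt{d_0/s_0})$ [27, Sec. 8.3]. For large $C$, the bounded differences inequality makes this deviation at most $1/32$ with probability at least $1-2e^{-cs_0}$.

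On that event, $\cos\gamma_0(1/8)\ge1/(2\sqrt{d_0})$. Apply Theorem 4 with $\beta=1/8$ and with $2L$ in place of $L$. ∎
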